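# Boundedness for Conjunctive Regular Path Queries over Simple Regular Expressions Is Undecidable with One Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive query is bounded if some query without recursion is equivalent to it. Figueira, Krishna, Mishra and Padmanabha proved that boundedness is $\Pi^p_2$-complete for unions of conjunctive regular path queries whose expressions are star-free or of the form $w^*$, for a word $w$.

We show that a single inequality $x\neq y$ makes the problem undecidable, and in fact $\Sigma^0_2$-complete. This holds for one conjunctive regular path query with three variables, three star-free atoms, and two recursive atoms, labelled $a^*$ and $b^*$. The same bound holds when all star-free atoms are single letters and several inequalities are allowed. It also holds for unions without inequalities under simple-path semantics. In each case it extends to boundedness by letter and to first-order rewritability.

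Under the standard semantics we locate the decidability border exactly. For a fixed finite set of starred words, boundedness for unions with inequalities is decidable if these words are all powers of one letter, and $\Sigma^0_2$-complete otherwise.

## 1 Introduction

Conjunctive regular path queries (CRPQs) and their unions (UCRPQs) are the navigational core of languages such as SPARQL and GQL. The *boundedness problem* asks whether the Kleene stars of a query can be eliminated. It is ExpSpace-complete for UCRPQs (Barceló, Figueira, and Romero 2019).

Since most stars in real queries apply to a single letter, Figueira et al. (2024) considered *simple* regular expressions, which are either star-free or of the form $w^*$. They showed that boundedness then drops to $\Pi^p_2$, and that exponentially many iterations of each star suffice in a bounded query. For stars on letters, they obtained the same complexity for eliminating the recursion on a given set of letters.

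Real queries also compare variables, as in SPARQL's `FILTER(?x != ?y)`, and ask for paths without repeated vertices, as in GQL's `ACYCLIC` mode. With richer recursion, both features are known to cause undecidability. Boundedness is undecidable for monadic Datalog with inequalities (Gaifman et al. 1993). Closest to our work, Figueira and Romero (2023) proved that CRPQ containment is undecidable when each atom must be matched by a simple path. Their reduction uses atoms whose words range over the candidate solutions of a Post correspondence instance.

Simple expressions offer no such choice of words, since a word of $a^*$ is determined by its length. One might therefore expect their good behaviour to survive these features. We show that it does not.

**Contributions.** We prove that boundedness for CRPQs over simple expressions is $\Sigma^0_2$-complete with one inequality and two stars, $a^*$ and $b^*$. The same holds over single letters and these two stars if several inequalities are allowed, and for unions without inequalities under simple-path semantics. In all three settings, no computable function bounds the number of iterations that a bounded query needs, even with an oracle for the halting problem.

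We then classify the sets of starred words. For unions with inequalities under the standard semantics, boundedness is decidable exactly when at most one letter occurs under the stars.

As in Figueira and Romero (2023), our queries force paths of different atoms to share vertices. Using one inequality as a rule that forces equalities is also familiar from ontological query answering (Gutiérrez-Basulto et al. 2015). What is new is that the whole computation is stored in *which* vertices are shared. For example, take an $a$-path leaving a vertex and a $b$-path entering it. If every walk labelled $ba$ is closed, the two paths are glued together edge by edge. With a suitable finite language in place of $ba$, the gluing simulates a Turing machine.

**Organization.** Section 2 fixes notation and Section 3 states the results. Section 4 contains the gluing construction. Sections 5 and 6 prove the upper and lower bounds. Section 7 treats boundedness by letter and first-order rewritability, and Section 8 concludes.

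## 2 Preliminaries

A *graph* is a finite directed graph whose edges are labelled by letters. A *walk* may repeat vertices, while a *simple path* may not. A walk is *closed* if it ends where it starts, and *open* otherwise. Graphs are counted up to isomorphism.

A CRPQ is an existentially quantified conjunction of *atoms* $x\xrightarrow{L}y$, where $L$ is a regular expression. All queries are Boolean. Under the *standard semantics*, which is our default, an atom asks for a walk from $x$ to $y$ with label in $L$. Under *simple-path semantics* it asks for a simple path, possibly empty. For queries with no atom $x\xrightarrow{L}x$, this is the atom-injective semantics of Figueira and Romero (2023).

A UCRPQ is a finite union of CRPQs, and a UCQ is a UCRPQ whose expressions are single letters. A superscript $\neq$ indicates that conjuncts $x\neq y$ are allowed.

**Simple expressions.** Following Figueira et al. (2024), $\mathbf a$ and $\mathbf w$ denote the classes of letters and of words, and $\mathbf a^*$ and $\mathbf w^*$ the classes of their stars. SF is the class of expressions built from letters and $\varepsilon$ by union and concatenation. SSF also allows $w^n$ and $w^{\le n}$, with $n$ in binary. We write, for instance, $\mathrm{CRPQ}^{\neq}(\mathrm{SF},\mathbf a^*)$ for the queries whose expressions come from the listed classes. An atom with a star is *recursive*. The query $q(m)$ results from $q$ by replacing every $w^*$ with $w^{\le m}$.

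**Boundedness.** A query is *bounded* if it is equivalent to a $\mathrm{UCQ}^{\neq}$. It is *$A$-bounded* if it is equivalent to a query in which no letter of $A$ occurs under a star. It is *FO-rewritable* if it is equivalent, on finite graphs, to a first-order sentence. A *minimal model* of $q$ is a graph that satisfies $q$ and has no proper subgraph that does.

**Lemma 1 (Folklore).** *Under either semantics, the following are equivalent for $q\in\mathrm{UCRPQ}^{\neq}(\mathrm{SSF},\mathbf w^*)$: (1) $q$ is bounded; (2) $q$ has finitely many minimal models; (3) $q\equiv q(m)$ for some $m$.*

*Proof.* The minimal models of a $\mathrm{UCQ}^{\neq}$ have bounded size, so (1) implies (2). Given (2), choose $m$ so that every minimal model satisfies $q(m)$. Every model contains a minimal one, and queries are preserved under adding vertices and edges, so (3) holds. Finally, $q(m)$ unfolds into a $\mathrm{UCQ}^{\neq}$. ∎

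The class $\Sigma^0_2$ consists of the problems of the form $\exists x\,\forall y\,P$ with $P$ decidable. It is $\Sigma^0_2$-complete to decide whether a recursively enumerable (r.e.) set, given by an index, is finite. In particular, this cannot be decided with a halting oracle (Soare 1987).

## 3 Main Results

**Theorem 2.** *Boundedness is $\Sigma^0_2$-complete for each of the following classes. This holds already over three letters and with exactly two recursive atoms, labelled $a^*$ and $b^*$.*

1. *$\mathrm{CRPQ}^{\neq}(\mathrm{SF},\mathbf a^*)$, with three variables, five atoms and one inequality.*
2. *$\mathrm{CRPQ}^{\neq}(\mathbf a,\mathbf a^*)$, with any number of inequalities.*
3. *$\mathrm{UCRPQ}(\mathbf w,\mathbf a^*)$, without inequalities, under simple-path semantics.*

For a set $\mathcal R$ of nonempty words, let $\mathcal Q_{\mathcal R}$ consist of the queries of $\mathrm{UCRPQ}^{\neq}(\mathrm{SSF},\mathbf w^*)$ whose starred words belong to $\mathcal R$. Their non-recursive atoms may use any letters.

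**Theorem 3.** *Let $\mathcal R$ be a finite set of nonempty words. Under the standard semantics, boundedness for $\mathcal Q_{\mathcal R}$ is decidable if all words of $\mathcal R$ are powers of the same letter. Otherwise it is $\Sigma^0_2$-complete, already with two recursive atoms in total and one inequality per disjunct.*

It follows that two starred letters are necessary in every item of Theorem 2. For item 3, note that $a^*$ has the same meaning under both semantics, and that a star-free atom under simple-path semantics unfolds into a $\mathrm{UCQ}^{\neq}$.

**Theorem 4.** *For each class of Theorem 2:*

1. *$\{a\}$-boundedness and FO-rewritability are $\Sigma^0_2$-complete.*
2. *No function of the size of $q$ that is computable with a halting oracle bounds, for all bounded $q$, the least $m$ with $q\equiv q(m)$. The same holds for the least size of an equivalent first-order sentence.*

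## 4 Recurrences and Braids

A *braid* is a graph consisting of two distinct vertices $s,t$, the edges $s\xrightarrow{\#}t$ and $t\xrightarrow{\#}s$, a simple $a$-path from $s$ to $t$, and a simple $b$-path from $t$ to $s$. The two paths may share vertices. A braid has no loops, and no proper subgraph of a braid is a braid.

The *span* of a braid is the undirected distance from $s$ to $t$ once the $\#$-edges are removed. An *$L$-walk* is a walk with label in $L$. A graph is *$L$-closed* if all its $L$-walks are closed.

**Proposition 5.** *From an index of an r.e. set $E$ one can compute a finite language $L\subseteq\{a,b,\#\#\}^+$ such that:*

1. *if $E$ is finite, there are finitely many $L$-closed braids;*
2. *if $E$ is infinite, there are $L$-closed braids of arbitrarily large span;*
3. *$\#\#\in L$, and every word of $L$ contains $\#$ or the factor $ba$.*

We first turn $E$ into a recurrence, and then turn the recurrence into $L$.

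### 4.1 A Recurrence for Turing Machines

**Lemma 6.** *From an index of $E$ one can compute a finite set $\Gamma$, a map $\delta:\Gamma^2\to\Gamma$, an element $c_0\in\Gamma$ and a set $F\subseteq\Gamma$ such that the sequence*
$$c_{n+1}=\delta(c_n,c_{\lfloor n/2\rfloor})$$
*visits $F$ infinitely often if, and only if, $E$ is infinite.*

*Proof.* Take a deterministic Turing machine that runs forever from the blank tape and enters a distinguished state once for each element of $E$. We may assume that it starts on cell $0$ and uses only the cells $0,-1,-2,\dots$

Let $\Delta$ be the set of cell contents, that is, tape symbols possibly paired with a state. Let $\square$ be the blank, and let $f:\Delta^3\to\Delta$ update a cell from its neighbourhood. *Row $k$* lists the cells $-(k-1),\dots,0$ at time $k-1$. If row $k$ is $x_1\cdots x_k$, then row $k+1$ is
$$f(\square,\square,x_1)\,f(\square,x_1,x_2)\cdots f(x_{k-1},x_k,\square).$$

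Define a transducer over $\Delta\cup\{\bot,\dashv\}$ that writes two letters for each letter it reads. In its start state it writes row 1 followed by $\dashv$, and moves to state $(\square,\square)$. In a state $(x,y)\in\Delta^2$:

- on $\bot$ it writes $\bot\bot$ and keeps its state;
- on $z\in\Delta$ it writes $f(x,y,z)\,\bot$ and moves to $(y,z)$;
- on $\dashv$ it writes $f(x,y,\square)\dashv$ and moves to $(\square,\square)$.

Number the infinite binary tree so that node $m$ has children $2m+1$ and $2m+2$. Label node $0$ by $\dashv$. The transducer reads the labels of nodes $0,1,2,\dots$, and its output on a node labels the children of that node. By induction, level $k\ge1$ spells row $k$ followed by $\dashv$, once the letters $\bot$ are erased.

Let $c_n$ consist of the label of node $n$, the parity of $n$, and the state of the transducer just before it reads node $\lfloor n/2\rfloor$. Node $n+1$ is a child of node $\lfloor n/2\rfloor$, so $c_{n+1}$ is a function of $c_n$ and $c_{\lfloor n/2\rfloor}$. Let $F$ contain the triples whose label carries the distinguished state. ∎

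### 4.2 Proof of Proposition 5

Fix the recurrence of Lemma 6 and put $c_{-1}=c_0$. Throughout this subsection, $m$ stands for $\lfloor n/2\rfloor$. Let $T=\{0,1\}\times\Gamma^3$ and
$$\tau_n=(n\bmod 2,\;c_{n-1},\;c_n,\;c_{m-1})\in T.$$

Give each element $x$ of the disjoint union of $\Gamma$ and $T$ a *code* $\langle x\rangle$. The codes are distinct powers of two, and those of $\Gamma$ are smaller than those of $T$. Let $D$ be twice the largest code. A nonzero difference of two powers of two determines both of them, and differences of codes have absolute value below $D/2$. Hence, for $x\ne y$,
$$\langle x\rangle-\langle y\rangle\equiv\langle x'\rangle-\langle y'\rangle\pmod D\quad\text{implies}\quad (x,y)=(x',y').\tag{1}$$

**The intended braids.** Define the *read* and *write* positions
$$R_n=nD+\langle\tau_n\rangle,\qquad W_n=(2n+2)D+\langle c_n\rangle .$$
They are pairwise distinct, both sequences increase, and $R_{n+1}<W_n$. Put $p_{2n}=R_n$ and $p_{2n+1}=W_n$.

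The braid $B_N$ has as vertices the integers from $s=R_0$ to $t=W_N$. Its $a$-edges are $i\to i+1$, and its $b$-path is
$$W_N\to R_N\to W_{N-1}\to R_{N-1}\to\cdots\to W_0\to R_0 .$$

**The language.** A *context* is a pair $\gamma=(\tau,e)\in T\times\Gamma$. Write $\tau=(i,c^-,c,e^-)$ and $c^+=\delta(c,e)$. Let $\tau^+$ be $(1,c,c^+,e^-)$ if $i=0$, and $(0,c,c^+,e)$ if $i=1$. For the context $\gamma_n=(\tau_n,c_m)$ we get $c^+=c_{n+1}$ and $\tau^+=\tau_{n+1}$.

Each context defines five positive integers.

| | definition | value for $\gamma_n$, $n\ge2$ |
|---|---|---|
| $d_1$ | $(2-i)D+\langle e\rangle-\langle\tau\rangle$ | $W_m-R_n$ |
| $d_2$ | $iD+\langle\tau\rangle-\langle e^-\rangle$ | $R_n-W_{m-1}$ |
| $d_3$ | $D+\langle\tau^+\rangle-\langle\tau\rangle$ | $R_{n+1}-R_n$ |
| $d_4$ | $2D+\langle c\rangle-\langle c^-\rangle$ | $W_n-W_{n-1}$ |
| $d_5$ | $2D+\langle c^+\rangle-\langle c\rangle$ | $W_{n+1}-W_n$ |

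The *probe* of $\gamma$ is the word $\pi_\gamma=b\,a^{d_1}\,bb\,a^{d_2}$. For $n\geq 2$, the probe of $\gamma_n$ labels the walk
$$W_n\xrightarrow{b}R_n\xrightarrow{a^{d_1}}W_m\xrightarrow{bb}W_{m-1}\xrightarrow{a^{d_2}}R_n.\tag{2}$$

The language $L$ consists of the following words, where $\gamma$ ranges over all contexts.

- **(Start)** $b^j\,\#\#\,a^{p_j-p_0}$, for $0\le j\le4$.
- **(Short)** $\#\#\,a^d\,\#\#$, for $1\le d\le W_2-R_0$.
- **(Read)** $b\,\pi_\gamma\,a^{d_3}$.
- **(Write)** $\pi_\gamma\,b\,a^{d_4}$.
- **(End)** $\pi_\gamma\,b\,a^{d_4+d}\,\#\#$, for $1\le d\le d_5$, omitting $d=d_5$ when $c^+\in F$.

This language is finite and computable, and it satisfies item 3.

**Claim 7.** *If $N\ge3$ and $c_N\in F$, then $B_N$ is $L$-closed.*

*Proof.* Consider any walk in $B_N$ labelled $\pi_\gamma$, with $\gamma=(\tau,e)$. Both ends of its factor $a^{d_1}$ lie on the $b$-path, so their residues modulo $D$ are codes. By (1), this factor leads from some $R_n$ with $\tau_n=\tau$ to some $W_l$ with $c_l=e$. The equation $W_l-R_n=d_1$ gives $n=2l+i$. Thus $l=m$ and $\gamma=\gamma_n$. Since $bb$ can be read from $W_m$, we have $m\ge1$. So every walk labelled by a probe has the form (2), with $n\geq2$.

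By the table, a (Read) walk therefore goes from $R_{n+1}$ to $R_{n+1}$, and a (Write) walk from $W_n$ to $W_n$.

An (End) walk reads $\#$ at the vertex $W_n+d$, which must be $t=W_N$. As $0<d\le W_{n+1}-W_n$, this forces $N=n+1$ and $d=d_5$. But then $c^+=c_N\in F$, which is the omitted case. So there is no (End) walk.

A (Short) walk would give $W_N-R_0=d\le W_2-R_0$, contrary to $N\ge3$. Walks labelled $\#\#$ are closed. Finally, a (Start) walk with $j\ge1$ is at $s$ after reading $b^j$, because $t$ has no incoming $b$-edge. It therefore starts and ends at $p_j$. ∎

**Claim 8.** *Every $L$-closed braid is isomorphic to some $B_N$ with $N\ge3$ and $c_N\in F$.*

*Proof.* Identify the vertices of the $a$-path with consecutive integers, starting from $s=R_0$. In particular $t$ is an integer. We have $t>W_2$, since otherwise a (Short) word labels an open walk from $s$ to $t$. List the $b$-path backwards as $\beta_0=s,\beta_1,\beta_2,\dots$, so that $\beta_{j+1}\xrightarrow{b}\beta_j$. We show by induction on $j$:
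$$\text{if }p_0,\dots,p_{j-1}<t\text{ and }p_j\le t,\text{ then }\beta_j\text{ exists and equals }p_j.\tag{3}$$

This is clear for $j=0$. For $j\ge1$, the vertex $\beta_j$ exists because $\beta_{j-1}=p_{j-1}\neq t$. It now suffices to find an $L$-walk from $\beta_j$ to $p_j$.

- If $j\le4$, use (Start).
- If $j=2n+1$ with $n\ge2$, use the (Write) word of $\gamma_n$. It leads from $\beta_j$ to $R_n$, continues as in (2) back to $R_n$, and then goes through $W_{n-1}$ to $W_n$.
- If $j=2n+2$ with $n\ge2$, use the (Read) word of $\gamma_n$. It leads from $\beta_j$ to $W_n$, follows (2), and ends at $R_{n+1}$.

These walks exist. Since $m<n$, every $b$-edge after the first is supplied by the induction hypothesis, and no $a$-edge beyond $t$ is needed. This proves (3).

Let $n\geq2$ be maximal with $W_n<t$. Then $p_0,\dots,p_{2n+2}<t$, so (3) applies to all of them. Use the context $\gamma_n$ and put $d=t-W_n$, so that $1\le d\le d_5$. The word $\pi_{\gamma_n}b\,a^{d_4+d}\#\#$ labels an open walk from $W_n$ to $t$, so it is not in $L$. Hence $d=d_5$ and $c_{n+1}\in F$.

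Thus $t=W_{n+1}=p_{2n+3}$, and (3) gives $\beta_{2n+3}=t$. The $b$-path is simple, so it has no further vertices. The braid is $B_{n+1}$. ∎

The two claims and Lemma 6 give item 1. For item 2, observe that every $a$-edge or $b$-edge of $B_N$ joins integers $x<y$ with $y\le2x+3D$. So the span of $B_N$ tends to infinity with $N$. This proves Proposition 5. ∎

## 5 Upper Bound

Boundedness, $A$-boundedness and FO-rewritability each say that there is a rewriting that agrees with $q$ on every finite graph. Agreement on a given graph is decidable, so all three problems are in $\Sigma^0_2$. This section proves the decidable case of Theorem 3, in a uniform version.

**Theorem 9.** *Boundedness is decidable for the queries of $\mathrm{UCRPQ}^{\neq}(\mathrm{SSF},\mathbf w^*)$ whose starred words are all powers of one letter $a$.*

We bound the treewidth of the minimal models. Bounds of this kind are due to Feldmann and Marx (2023) for reachability, and to Amarilli, Groz, and Wein (2025) for lengths modulo a constant. We give a short proof of the form that we need.

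**Lemma 10.** *There is a computable function $\theta$ with the following property. Suppose that a directed graph $H$ has, for each $i=1,\dots,k$, a walk from $s_i$ to $t_i$ of length $r_i$ modulo $p$. Suppose also that this fails after deleting any one edge. Then $H$ has treewidth less than $\theta(k,p)$.*

*Proof of Theorem 9.* Let $G$ be a minimal model of $q$. Fix a match of a disjunct, with a witnessing walk for each atom. The non-recursive atoms use at most $N$ edges, where $N$ is computable from $q$.

Let $k$ be the number of recursive atoms, and $p$ the product of the lengths of their words. The witness of a recursive atom can be replaced by any $a$-walk with the same ends and the same length modulo $p$. Choose a minimal set $H$ of $a$-edges that contains such walks for all $k$ atoms. As $G$ is minimal, at most $N$ of its edges lie outside $H$. So $G$ has treewidth at most $\theta(k,p)+N$.

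Being a minimal model of $q$ is expressible in monadic second-order logic with quantification over sets of vertices and edges. Given such a sentence and a bound on treewidth, one can decide whether it has finitely many finite models within that bound. Indeed, the set of their sizes is effectively semilinear, by the Filtering and Semi-Linearity Theorems of Courcelle and Engelfriet (2012). We conclude by Lemma 1. ∎

### 5.1 Proof of Lemma 10

We may assume $k\geq1$. Put $c=kp(2p+1)$, $\lambda=1+2ckp$ and $\theta=2k\lambda^p+1$. Suppose that $H=(V,E_H)$ has treewidth at least $\theta$. By Seymour and Thomas (1993), it then has a *haven*. This assigns to each $X\subseteq V$ with $|X|\le\theta$ a nonempty weak component $C(X)$ of $H-X$, so that $X\subseteq Y$ implies $C(Y)\subseteq C(X)$.

**Small cuts.** Let $\hat H$ have vertex set $V\times\mathbb Z_p$. Each edge $x\to y$ of $H$ gives it $p$ edges $(x,r)\to(y,r+1)$, called the *lifts* of that edge. Choose a simple path $Q_i$ in $\hat H$ from $(s_i,0)$ to $(t_i,r_i)$. By minimality, every edge of $H$ has a lift on some $Q_i$. Hence the $kp$ translates of the $Q_i$ by $\mathbb Z_p$ cover all edges of $\hat H$.

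For a vertex $v$ of $\hat H$ and an edge $e$ of $H$, let $Z(v,e)$ be the set of vertices reachable from $v$ without using lifts of $e$. A simple path leaves $Z(v,e)$ at most $p$ times, and so enters it at most $p+1$ times. Thus at most $c$ edges have exactly one end in $Z(v,e)$. Let $X(v,e)\subseteq V$ be the projection of their tails.

**Sheets.** A *sheet over $X$* is a weak component of the subgraph of $\hat H$ induced by $C(X)\times\mathbb Z_p$. Every sheet projects onto all of $C(X)$. So there are at most $p$ sheets over $X$, and for $Y\supseteq X$ each of them contains a sheet over $Y$. If $Y\supseteq X(v,e)$, then every sheet over $Y$ is contained in $Z(v,e)$ or disjoint from it.

Start with $X=\{s_1,t_1,\dots,s_k,t_k\}$. While some superset of size at most $\lambda|X|$ has more sheets, replace $X$ by that superset. This happens at most $p-1$ times, so $\lambda|X|<\theta$ throughout. For the final $X$ and every $Y\supseteq X$ with $|Y|\le\lambda|X|$, each sheet $S$ over $X$ contains exactly one sheet over $Y$, namely
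$$S_Y=S\cap(C(Y)\times\mathbb Z_p).$$

**Critical edges.** Cut the paths $Q_i$ at their vertices in $X\times\mathbb Z_p$. This gives at most $kp|X|$ *segments*. An edge $e$ of $H$ is *critical* for a segment from $v$ to $v'$ if $v'\notin Z(v,e)$. The segment then uses a lift of $e$. Every edge is critical for some segment, since otherwise it could be deleted.

Consider a segment $\sigma$ from $v$ to $v'$ that meets $C(X)\times\mathbb Z_p$. Its inner vertices lie in one sheet $S$ over $X$. Call a critical edge $e$ *early* if $S_{X\cup X(v,e)}$ is disjoint from $Z(v,e)$, and *late* if it is contained in $Z(v,e)$. When such edges exist, choose:

- the early edge $e^-$ whose first lift on $\sigma$ comes last;
- the late edge $e^+$ whose last lift on $\sigma$ comes first.

Let $Y$ be the union of $X$ with the sets $X(v,e^-)$ and $X(v,e^+)$ of all these segments. Then $|Y|\le\lambda|X|$.

For $x\in C(Y)$, the set $C(Y\cup\{x\})$ is a nonempty subset of $C(Y)\setminus\{x\}$. So $C(Y)$ has at least two vertices, and contains an edge $e$. This edge is critical for some segment $\sigma$ as above, and all its lifts on $\sigma$ have both ends in $S_Y$.

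If $e$ is early, then $\sigma$ reaches the tail of the first lift of $e$ without using a lift of $e^-$. That tail lies in $Z(v,e^-)$, which is disjoint from $S_Y$, a contradiction.

If $e$ is late, the head of its last lift on $\sigma$ lies in $S_Y\subseteq Z(v,e^+)$. From there $\sigma$ reaches $v'$ without using a lift of $e^+$. So $v'\in Z(v,e^+)$, although $e^+$ is critical. This is again a contradiction. ∎

## 6 Lower Bound

Fix an r.e. set $E$ and the language $L$ of Proposition 5. We construct queries that have finitely many minimal models if, and only if, there are finitely many $L$-closed braids. By Lemma 1, each of them is bounded exactly when $E$ is finite. All are based on the following property of a graph:
$$\Phi:\quad\text{it has an open }L\text{-walk, or it contains a braid.}$$

**Observation 11.** *Every graph with property $\Phi$ contains an open $L$-walk or an $L$-closed braid. An $L$-closed braid has property $\Phi$, and loses it when any edge is deleted.*

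So the minimal graphs with property $\Phi$ are the $L$-closed braids, together with finitely many graphs formed by an open $L$-walk.

### 6.1 Proof of Theorem 2

**Item 1.** Let $q_1$ be
$$\exists z,s,t\;\; z\neq s\;\wedge\; z\xrightarrow{L+\#}s\;\wedge\; z\xrightarrow{L}t\;\wedge\; s\xrightarrow{\varepsilon+\#}t\;\wedge\; s\xrightarrow{a^*}t\;\wedge\; t\xrightarrow{b^*}s .$$
We show that $q_1$ expresses $\Phi$. An open $L$-walk from $z$ to $s$ gives a match with $t=s$. A braid gives a match with $z=t$, because $\#\#\in L$.

Conversely, consider a match in an $L$-closed graph. The atom $z\xrightarrow{L}t$ forces $z=t$, so $s\neq t$. The first and third atoms then give edges $t\xrightarrow{\#}s$ and $s\xrightarrow{\#}t$. Shortest witnesses for the two stars complete a braid.

**Item 2.** We simulate the disjunction by letting a fixed subgraph absorb all patterns but one, an idea used for containment by Figueira et al. (2020). Consider the following *patterns* with root $x$. Their other variables are existentially quantified, and words are spelled with one atom per letter.

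- $P_0(x)$ is $x\neq s\wedge x\xrightarrow{\#}s\wedge s\xrightarrow{\#}x\wedge s\xrightarrow{a^*}x\wedge x\xrightarrow{b^*}s$.
- For each $\ell\in L$, there is a pattern $x\xrightarrow{\ell}y\wedge x\neq y$.
- For each $\sigma\in\{a,b,\#\}$, there is a pattern $x\xrightarrow{\sigma}y\wedge y\xrightarrow{a}y$.

Let $P_1,\dots,P_k$ be the patterns of the last two kinds. Let $K$ be the graph on $k$ vertices with all possible edges labelled $a$, $b$ or $\#$, loops included. The query $q_2$ says that $k$ distinct vertices form a copy of $K$, and that there are distinct $x_0,\dots,x_k$ with $\bigwedge_iP_i(x_i)$. It belongs to $\mathrm{CRPQ}^{\neq}(\mathbf a,\mathbf a^*)$.

Every pattern holds at every vertex of $K$. By the pigeonhole principle, a graph satisfies $q_2$ exactly when it contains a copy of $K$ and some pattern holds at a vertex outside that copy.

Take a model and such a copy. If one of $P_1,\dots,P_k$ holds outside $K$, then the model has a submodel of bounded size. Otherwise $P_0$ holds outside $K$, so there is a braid $B$ whose vertex $t$ is outside $K$. Every vertex of $B$ is reachable from $t$, and an edge entering $K$ from outside would satisfy a pattern of the third kind. So $B$ is disjoint from $K$. It is then $L$-closed, as no pattern of the second kind holds outside $K$, and $B\sqcup K$ is a submodel. Hence finitely many $L$-closed braids give finitely many minimal models.

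For the converse, let $G$ be loop-free. The only copy of $K$ in $G\sqcup K$ is $K$ itself, and the patterns are connected. So $G\sqcup K$ satisfies $q_2$ exactly when $G$ has property $\Phi$. By Observation 11, if $B$ is an $L$-closed braid, then a minimal model inside $B\sqcup K$ contains every edge of $B$.

**Item 3.** Let $q_3$ be the union of
$$s\xrightarrow{\#}t\wedge t\xrightarrow{\#}s\wedge s\xrightarrow{a^*}t\wedge t\xrightarrow{b^*}s$$
with the following disjuncts, one for each $\sigma_1\cdots\sigma_r\in L$ and each nonempty word $v$ over $\{a,b,\#\}$ of length at most $r$:
$$x_0\xrightarrow{\sigma_1}x_1\wedge\dots\wedge x_{r-1}\xrightarrow{\sigma_r}x_r\;\wedge\; x_0\xrightarrow{v}x_r .$$

Under simple-path semantics, the first disjunct asks for a braid. In the others, the last atom forces $x_0\neq x_r$. Conversely, an open walk of length $r$ contains a nonempty simple path of length at most $r$ with the same ends. So $q_3$ expresses $\Phi$ on loop-free graphs. No match uses a loop, so the minimal models of $q_3$ are the loop-free minimal graphs with property $\Phi$. ∎

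### 6.2 Proof of Theorem 3

By Section 5, only hardness remains. Suppose that at least two letters occur in $\mathcal R$.

We first find cyclic shifts $u,v$ of words of $\mathcal R$ that have different first letters and different last letters. If every word of $\mathcal R$ is a power of a letter, take powers of two different letters. Otherwise, some $w\in\mathcal R$ contains a letter $\alpha$ and some other letter. Read cyclically, $w$ has factors $\gamma\alpha$ and $\alpha\beta$ with $\beta,\gamma\neq\alpha$. Cutting it inside these factors gives $u=\alpha\cdots\gamma$ and $v=\beta\cdots\alpha$.

Since $(w_2w_1)^+=w_2(w_1w_2)^*w_1$, each of $u^+$ and $v^+$ is expressible with one permitted star. Take $\#$ to be a letter not occurring in $\mathcal R$, and let $h$ be the morphism with $h(a)=u$, $h(b)=v$ and $h(\#)=\#$. The query $q_4$ has the disjunct
$$s\neq t\wedge s\xrightarrow{\#}t\wedge t\xrightarrow{\#}s\wedge s\xrightarrow{u^+}t\wedge t\xrightarrow{v^+}s$$
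and the following star-free disjuncts for each $\ell\in L$.

- If $\ell$ contains $\#$, take $x\xrightarrow{h(\ell)}y\wedge x\neq y$.
- Otherwise write $\ell=\ell_1\ell_2$, where $\ell_1$ ends in $b$ and $\ell_2$ starts with $a$. For each $\sigma\in\{b,\#\}$, take
$$x\xrightarrow{h(\ell_1)}z\wedge z\xrightarrow{h(\ell_2)}y\wedge z\xrightarrow{h(\sigma)}z'\wedge x\neq y.$$

Suppose that there are finitely many $L$-closed braids, and let $G$ satisfy the first disjunct. Form a new graph with a $\sigma$-edge from $x$ to $y$ whenever $G$ has a walk labelled $h(\sigma)$ from $x$ to $y$. This graph contains a braid $B$. If $B$ is $L$-closed, the walks witnessing its edges form a submodel of bounded size. If not, $B$ has an open $L$-walk. In a braid, every vertex with an incoming $b$-edge has an outgoing $b$-edge or $\#$-edge, so $G$ then satisfies a star-free disjunct. Hence the minimal models of $q_4$ have bounded size.

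Conversely, let $B$ be an $L$-closed braid. Obtain $h(B)$ by replacing each $\sigma$-edge with a path labelled $h(\sigma)$ through new vertices. By the choice of $u$ and $v$, a walk labelled $h(\sigma)$ that starts or ends at an old vertex is the replacement of a $\sigma$-edge.

A new vertex has only one outgoing edge and no $\#$-edge. So in a match of a star-free disjunct, the walk labelled $h(\ell)$ is at an old vertex either where it reads $\#$ or at $z$. Following it in both directions from there gives an open walk labelled $\ell$ in $B$, which is impossible.

Thus only the first disjunct matches in $h(B)$, and its match uses every edge. So $h(B)$ is a minimal model, with at least as many edges as $B$. ∎

## 7 Boundedness by Letter and FO-Rewritability

With inequalities, queries need not be preserved under homomorphisms, so the usual argument that FO-rewritability implies boundedness is unavailable. We argue directly.

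*Proof of Theorem 4.* Let $q$ be one of $q_1,q_2,q_3$. Let $K'$ be $K$ for $q_2$, and the empty graph otherwise. By Section 6.1, for loop-free $G$,
$$G\sqcup K'\models q\iff G\text{ has property }\Phi .$$

**Item 1.** If $E$ is finite, then $q\equiv q(m)$ for some $m$, so $q$ is $\{a\}$-bounded and FO-rewritable. Suppose that $E$ is infinite. We show that $q$ is neither.

If $a$ occurs under no star of a query $q'$, then its matches use a bounded number of $a$-edges. Take an $L$-closed braid $B$ whose span exceeds this number. If $q'$ holds in $B\sqcup K'$, it still holds after deleting some $a$-edge of $B$. By Observation 11, $q$ does not. So $q'\not\equiv q$.

Now let $\varphi$ be a first-order sentence. By Hanf locality (Libkin 2004), there is a radius $r$ such that $\varphi$ does not distinguish two graphs related by a bijection that preserves the isomorphism types of $r$-neighbourhoods.

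Take an $L$-closed braid $B$ of span greater than $2r+1$. Let $s_1,t_1$ and $s_2,t_2$ be the copies of $s,t$ in $B\sqcup B$. Obtain $B^\times$ by moving the $\#$-edges so that they join $s_1$ with $t_2$, and $s_2$ with $t_1$, in both directions. Because of the span, every vertex has isomorphic $r$-neighbourhoods in $B\sqcup B$ and in $B^\times$.

The graph $B^\times$ contains no braid, since no $a$-path joins the ends of a $\#$-edge. Moreover, $L\subseteq\{a,b,\#\#\}^+$. So an $L$-walk in $B^\times$ ends in the copy where it starts, and it projects to an $L$-walk in $B$. It is therefore closed.

Thus $q$ distinguishes $B\sqcup B\sqcup K'$ from $B^\times\sqcup K'$, and $\varphi$ does not.

**Item 2.** Such a bound would leave finitely many candidate rewritings of $q$. A halting oracle decides whether a given candidate is equivalent to $q$. By the proof of item 1, some candidate is equivalent exactly when $E$ is finite. The oracle would then decide the finiteness of $E$, which is impossible. ∎

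## 8 Conclusion

The $\Pi^p_2$ bound for simple regular expressions depends on queries being unable to tell vertices apart. One inequality and the stars $a^*$ and $b^*$ raise boundedness to $\Sigma^0_2$, the highest level that its definition permits.

**One starred letter.** Theorem 9 relies on monadic second-order logic and gives no useful complexity bound.

**Open problem 12.** *What is the complexity of boundedness with inequalities when only one letter occurs under the stars?*

**Combining the restrictions.** Item 1 of Theorem 2 uses unions of words, and item 2 uses many inequalities.

**Open problem 13.** *Is boundedness decidable for $\mathrm{CRPQ}^{\neq}(\mathbf a,\mathbf a^*)$ with a single inequality?*
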